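\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}
\newcommand{\fa}{\mathfrak a}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\sg}{\nabla^{s}}
\newcommand{\jump}[1]{[\![#1]\!]}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\title[Regularity and Hinges]{Regularity and Hinges in the Minimaxmax Problem for Stiffened Plates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Shape optimization; worst-case optimization; perimeter; free interfaces; plates; bridges.}
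\subjclass[2020]{49Q10; 49N60; 35J40; 74K20.}

\begin{document}

\begin{abstract}
We study the regularity of the reinforcements that minimize the worst torsional gap of a partially hinged plate when their perimeter is bounded or penalized, a question raised by Berchio, Buoso, Gazzola and Zucco. The forces range over a bounded family of measures, or over the unit sphere of the dual of the energy space. For every penalization, and for the least perimeter bound meeting almost every tolerance on the gap, the optimal interface is $C^{1,\alpha}$ inside the plate outside a set of dimension less than one. This set is empty if the ratio of the stiffnesses is at most $2+\sqrt3$. If, in addition, the free edges are required to be stiffened or the ratio is close to one, the optimum is a Lipschitz truss. Suitably chosen bounded forces show that restrictions of both kinds are needed. For every ratio, a perimeter bound may have a unique optimum with infinitely many components. For every large ratio, finitely many forces make two rectangles joined at a single point the unique optimum for all small penalizations.
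\end{abstract}

\maketitle

\section{Introduction}

A bridge deck twists when its two long edges move vertically by different amounts. In the model of Ferrero and Gazzola \cite{FG}, the deck is a rectangular plate with hinged short edges and free long edges, and the difference between the two displacements is the \emph{gap function} of \cite{BBG}. Berchio, Buoso, Gazzola and Zucco \cite{BBGZ} proposed to distribute a given amount of stiff material so that the largest gap produced by the worst force is as small as possible. Particular cases and variants of this \emph{minimaxmax problem} are treated in \cite{AG,Fa,BFG}.

A design has to be simple enough to be built. For this reason the minimization in \cite{BBGZ} takes place among crosses, tiles, networks and Lipschitz trusses. The last section of that paper observes that a bound on the perimeter is already enough for existence, and asks whether the resulting optimum is regular enough to fall into one of these classes. The question is whether simplicity must be imposed on the design, or follows from limiting the length of the interface between the materials. The same issue arises in computations, where perimeter control is used against checkerboard patterns \cite{HJB}, and where joints reduced to a single node are a familiar nuisance \cite{Po}.

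The available theory concerns costs of \emph{energy type}. For two conductors it begins with Ambrosio--Buttazzo \cite{AB} and Lin \cite{Li}. The dimension of the singular set is estimated in \cite{DF,FJ}, stronger conclusions for materials of similar conductivity are in \cite{EF,FJ}, and Larsen \cite{La} proved the regularity of individual components in the plane. The closest work is that of Arroyo-Rabasa \cite{AR}, whose partial regularity theorem covers plates of minimal compliance. These proofs start by filling a ball with the better material, which bounds the energy and the perimeter in that ball. For the gap there is no better material, since stiffening may increase the torsion, and this first step is lost. Moreover, the worst force changes with the competitor, and a bound on the perimeter need not act as a penalization. Costs that are not of energy type have been studied for Dirichlet free boundaries in \cite{BMMTV}, by different methods.

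We show that the answer depends on the contrast between the materials and on whether the perimeter has a positive price. It has one in the penalized problem, and for almost every tolerance on the gap in the constrained problem. In that case we prove partial regularity at every contrast, and full interior regularity up to the stiffness ratio $2+\sqrt3$. If the free edges carry stiff strips, the optimum is then a Lipschitz truss. This includes the ratio $3$ used in the computations of \cite{BBGZ}.

We also prove two negative results, for forces constructed for the purpose. At an exceptional perimeter bound, the unique optimum may have infinitely many components. At high contrast, even a positive price does not prevent a \emph{hinge}, that is, a point where two stiff regions touch. Our two materials are isotropic and one is a multiple of the other, so that the compliance could never select such a point. The hinge is due to the worst-case structure: both ways of removing it save some perimeter, but both create a much larger gap.

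The setting is described in Section \ref{s2}. The regularity results are stated in Section \ref{s3} and the irregular optima in Section \ref{s4}. Sections \ref{s5} to \ref{s7} contain the proofs, and Section \ref{s8} lists what remains open.

\section{Variational Setting and Reinforcements of Finite Perimeter}\label{s2}

We center the plate at the origin, so that $\Omega=]-\frac\pi2,\frac\pi2[\times]-\ell,\ell[$ with $0<\ell<\frac\pi2$, and we write $X=(x,y)$. Given the Poisson ratio $\sigma\in]0,1[$, put
\[
\CC A:=(1-\sigma)A+\sigma(\operatorname{tr}A)\mathrm{Id},\qquad Q(u,v):=\CC\nabla^2u:\nabla^2v,\qquad Q(u):=Q(u,u),
\]
and $\|u\|_Y^2:=\int_{Y\cap\Omega}Q(u)$. The space $H^2_*$ of functions in $H^2(\Omega)$ vanishing on the short edges is a Hilbert space with norm $\|u\|:=\|u\|_\Omega$, see \cite{FG}. Its dual is $H^{-2}_*$.

A reinforcement is a measurable set $D\subset\Omega$, and sets that differ by a null set are identified. Its strength is $d>0$, and $K:=1+d$ is the stiffness ratio. We set
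\[
a_D:=1+d\chi_D,\qquad \fa_D(u,v):=\int_\Omega a_DQ(u,v),\qquad [v](z):=v(z,\ell)-v(z,-\ell).
\]
The displacement $u_{f,D}\in H^2_*$ under a force $f\in H^{-2}_*$ solves $\fa_D(u_{f,D},\cdot)=f$. This is the energy $\mathbb E_1$ of \cite{BBGZ}. Let $w_{z,D}\in H^2_*$ solve $\fa_D(w_{z,D},v)=[v](z)$ for all $v\in H^2_*$. The gap function and the worst gap over a class $\F$ of forces are
\[
\GG_{f,D}(z):=[u_{f,D}](z)=\langle f,w_{z,D}\rangle,\qquad \GG^\infty_D:=\sup_{f\in\F}\ \max_{|z|\le\pi/2}|\GG_{f,D}(z)|.
\]

\begin{definition}[Classes of admissible forces]\label{forces}
The class $\F$ is either

(a) a nonempty bounded family of finite signed measures on $\overline\Omega$, or

(b) the unit sphere of $H^{-2}_*$, in which case $\GG^\infty_D=\max_z\|w_{z,D}\|$.
\end{definition}

Case (a) contains the unit spheres of $L^p(\Omega)$ for $1\le p\le\infty$. Hence both worst-case problems of \cite[Theorem 3.1]{BBGZ} are included.

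We record two elementary estimates. Subtracting the equations for two reinforcements gives
\begin{equation}\label{cont}
\|w_{z,F}-w_{z,D}\|\le d\,\|w_{z,D}\|_{F\triangle D}.
\end{equation}
Since $\{w_{z,D}\}_z$ is compact in $H^2_*$, the map $D\mapsto\GG_D^\infty$ is continuous in $L^1$. Next, let $\Theta$ be a diffeomorphism of $\overline\Omega$ preserving each edge, with $t=\|\Theta-\mathrm{id}\|_{C^2}$ small. A change of variables and the embedding $H^2\subset C^{0,3/4}$ give
\begin{equation}\label{diffeo}
\|w_{z,\Theta(F)}\circ\Theta-w_{z,F}\|+\|w_{z,\Theta(F)}-w_{z,F}\|_{L^\infty}\le C(K,\sigma,\ell)\,t^{3/4}.
\end{equation}

Let $P(D)$ be the De Giorgi perimeter of $D$ relative to $\Omega$, namely the length of the interface. Fix $W\in[0,\ell[$ and $\kappa\in]2\pi W,2\pi\ell[$, and put
\[
S_W:=\Omega\cap\{|y|>\ell-W\},\qquad \D:=\{D:\ S_W\subset D\subset\Omega,\ |D|=\kappa,\ P(D)<\infty\}.
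\]
For $W=0$ only the area is prescribed. For $W>0$ the free edges carry two strips, as do all the trusses of \cite[Section 7]{BBGZ}. For $\lambda>0$ and $L>0$ we consider
\begin{gather}
\min\{\GG_D^\infty+\lambda P(D):\ D\in\D\},\label{pen}\\
\min\{\GG_D^\infty:\ D\in\D,\ P(D)\le L\}.\label{con}
\end{gather}
Both problems have solutions by compactness in $BV$, provided that the constraint in \eqref{con} can be met.

\section{Regularity Results for the Minimaxmax Problem}\label{s3}

The following notion expresses that the perimeter has a positive price. It is a one-sided form of Geoffrion's proper efficiency \cite{Ge}.

\begin{definition}
A set $D\in\D$ is \emph{efficient} if there is $\Lambda>0$ such that
\[
P(D)\le P(F)+\Lambda\,(\GG_F^\infty-\GG_D^\infty)_+\qquad\forall F\in\D .
\]
\end{definition}

For a tolerance $g>g_\infty:=\inf_\D\GG_D^\infty$, let $L(g):=\min\{P(D):D\in\D,\ \GG_D^\infty\le g\}$. This is the least perimeter bound under which the tolerance can be met.

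\begin{proposition}\label{eff}
For every $\lambda>0$, all solutions of \eqref{pen} are efficient. For almost every $g>g_\infty$, all solutions of \eqref{con} with $L=L(g)$ are efficient.
\end{proposition}

A point of $\Omega$ is \emph{regular} for $D$ if, near that point, $D$ is an open set of class $C^{1,\alpha}$ for some $\alpha>0$. The remaining points form the relatively closed set $\Sigma(D)\subset\Omega$.

\begin{theorem}\label{reg}
Let $\F$ be as in Definition \ref{forces} and let $D\in\D$ be efficient.

(i) For every $d>0$, the Hausdorff dimension of $\Sigma(D)$ is less than $1$.

(ii) If $d\le1+\sqrt3$, then $\Sigma(D)=\emptyset$.

(iii) Assume that $W>0$ and $d\le1+\sqrt3$, or that $d\le d_0$, where $d_0>0$ depends only on $\sigma$. Then the interface consists of finitely many disjoint $C^{1,\alpha}$ curves, which are closed or meet $\partial\Omega$ orthogonally away from the corners. In particular, $D$ has Lipschitz boundary and finitely many components, and it belongs to the class $\mathcal L$ of Lipschitz trusses of \cite[Definition 3.1]{BBGZ} for some $\eps>0$.
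\end{theorem}

These statements are proved in Section \ref{s5}. The argument controls the local energy of the whole Green function of the stiffened plate, so that the worst force never has to be identified.

\section{Irregular Optimal Reinforcements}\label{s4}

In this section $W=0$. Our first example shows that Theorem \ref{reg} does not extend to all solutions of \eqref{con}, however small $d$ is. Let $D_1$ be the union of a sequence of open discs with disjoint closures contained in $\Omega\setminus\{0\}$, whose radii are summable and whose centers tend to $0$.

\begin{theorem}\label{wild}
For every $d>0$ there is a bounded class $\F\subset L^\infty(\Omega)$ such that $D_1$ is the unique solution of \eqref{con} with $\kappa=|D_1|$ and $L=P(D_1)$.
\end{theorem}

Having infinitely many components, $D_1$ belongs to none of the classes of \cite[Definition 3.1]{BBGZ}. The second example shows that the bound on $d$ in Theorem \ref{reg}(ii) cannot be dropped. Let
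\[
D_0:=\Omega\cap\{xy>0\},\qquad P_0:=P(D_0)=\pi+2\ell .
\]

\begin{theorem}\label{hinge}
There is $d_1=d_1(\sigma,\ell)$ with the following property. For every $d\ge d_1$ there are a finite class $\F\subset L^\infty(\Omega)$ and $\lambda_0>0$ such that $D_0$ is the unique solution of \eqref{pen} with $\kappa=\pi\ell$, for all $\lambda\in]0,\lambda_0[$. In particular, $D_0$ is efficient and $\Sigma(D_0)=\{0\}$.
\end{theorem}

In both theorems the forces are chosen among those that produce no gap on the given design. The difficulty in Theorem \ref{hinge} is that opening or welding the hinge on a length $h$ saves a perimeter of order $h$ and changes an area of order only $h^2$. We show that any such operation, however it is carried out, creates a gap much larger than $h$. The reason is that the contact has stiffness of order $\sqrt K$, as in Keller's analysis of conducting checkerboards \cite{Ke}, while a joint that saves perimeter is either much softer or much stiffer. The proofs are given in Sections \ref{s6} and \ref{s7}.

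\section{Proofs of the Regularity Results}\label{s5}

\begin{proof}[Proof of Proposition \ref{eff}]
For \eqref{pen}, take $\Lambda=1/\lambda$. For \eqref{con} we use the monotonicity device of Struwe \cite{St}. The function $L(\cdot)$ is nonnegative and nonincreasing, hence differentiable almost everywhere. At a point $g$ of differentiability there is $\Lambda$ such that $L(g+t)\ge L(g)-\Lambda t$ for all $t\ge0$. If $D$ solves \eqref{con} with $L=L(g)$, then $\GG_D^\infty\le g$. Hence every $F\in\D$ satisfies
\[
P(F)\ge L(g)-\Lambda(\GG_F^\infty-g)_+\ge P(D)-\Lambda(\GG_F^\infty-\GG_D^\infty)_+ .\qedhere
\]
\end{proof}

Given an open set $U\subset\R^2$, a \emph{$D$-solution in $U$} is a function $u\in H^2(U\cap\Omega)$ vanishing on the short edges and such that $\fa_D(u,v)=0$ for all $v\in H^2_*$ supported in $U$. It extends as a solution across a short edge if $u$ is reflected oddly and $a_D$ evenly. We write $\zeta_R(X)=\zeta(X/R)$, where $\zeta\in C_c^\infty(B_1;[0,1])$ is radial and equals $1$ on $B_{1/2}$.

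We begin with two linear estimates. The first covers flat interfaces and free edges.

\begin{lemma}\label{flat}
Let $U=B_1\cap\{y<y_0\}$ with $y_0\ge0$, and let $a=a(y)\in[1,K]$. If $\int_UaQ(u,v)=0$ for all $v\in H^2(U)$ vanishing near $\partial B_1$, then
\[
\|\nabla^2u\|_{L^\infty(U\cap B_{1/2})}\le CK^C\|\nabla^2u\|_{L^2(U)},\qquad C=C(\sigma).
\]
\end{lemma}

\begin{proof}
Subtract an affine function and apply the Caccioppoli inequality to difference quotients in $x$. On smaller balls this bounds each $\partial_x^ku$ in $H^2$, with a constant polynomial in $K$. The tensor $M=a\CC\nabla^2u$ satisfies $\partial_y(\partial_yM_{22}+2\partial_xM_{12})=-\partial_x^2M_{11}$. Hence $\partial_yM_{22}$ is bounded in $L^2$, and so is its $x$-derivative. Therefore each $v\in\{u_{xx},u_{xy},M_{22}\}$ has $v,v_x,v_y,v_{xy}\in L^2$ on a rectangle containing $U\cap B_{1/2}$, and is bounded there. Finally, $u_{yy}=M_{22}/a-\sigma u_{xx}$.
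\end{proof}

The second estimate is obtained by iteration in a weighted space, in the manner of Koshelev \cite{Ko}.

\begin{lemma}\label{weight}
Let $d\le1+\sqrt3$. There are $s>1$ and $C$ such that, for every measurable $a\in[1,K]$, the solutions of $\dv\dv(a\CC\nabla^2u)=0$ in $B_1$ satisfy
\[
\int_{B_\theta}|\nabla^2u|^2\le C\theta^s\int_{B_1}|\nabla^2u|^2\qquad\forall\theta\in]0,1[.
\]
\end{lemma}

\begin{proof}
For a complex symmetric matrix $A$, put $A_0=A_{11}+A_{22}$ and $A_\pm=A_{11}-A_{22}\pm2iA_{12}$. Then
\[
\CC A:\overline A=p|A_0|^2+q|A_+|^2+q|A_-|^2,\qquad p=\tfrac{1+\sigma}2,\quad q=\tfrac{1-\sigma}4,\quad p+2q=1.
\]
We use this norm on matrices. Let $S=\partial\bar\partial^{-1}$ be the Beurling transform. The Hessians in $L^2(\R^2)$ are the triples $(b,S^{-1}b,Sb)$, and the orthogonal projection $\Pi$ onto them is given by $b=pA_0+qSA_++qS^{-1}A_-$.

For $0<s<2$, the operator $S$ is bounded on $L^2(|X|^{-s})$, see \cite{Ste}. Expand in the modes $r^\mu e^{in\phi}$, with $n\in\mathbb Z$ and $\mu=\frac s2-1+i\tau$. Differentiation shows that $S$ lowers $n$ by $2$ with multiplier $\frac{\mu+n}{\mu+2-n}$, and that $S^{-1}$ raises $n$ by $2$ with multiplier $\frac{\mu-n}{\mu+2+n}$. For $s=1$ their squared moduli are
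\[
\xi=\frac{(n-\frac12)^2+\tau^2}{(n-\frac32)^2+\tau^2},\qquad \eta=\frac{(n+\frac12)^2+\tau^2}{(n+\frac32)^2+\tau^2}.
\]
On the block where $A_0,A_+,A_-$ have indices $n,n+2,n-2$, the map $\Pi$ has rank one. With $\varphi(t)=t+1/t-2$, its squared norm is
\[
(p+q\xi+q\eta)\Big(p+\frac q\xi+\frac q\eta\Big)\le1+\frac{\varphi(\xi)+\varphi(\eta)}8+\frac{\varphi(\xi/\eta)}{16}.
\]
By symmetry we may take $n\ge0$. If $n=0$, then $\xi=\eta\in[\frac19,1]$. If $n=1$, then $\xi=1$ and $\eta\in[\frac9{25},1]$. If $n\ge2$, then $\xi\in[1,9]$ and $\eta\in[\frac12,1]$. The right-hand side is at most $2.78$, $1.22$ and $2.96$, respectively. The multipliers are continuous at $s=1$ uniformly in $n$ and $\tau$, so $\|\Pi\|<\sqrt3$ on $L^2(|X|^{-s})$ for some $s>1$.

Write $a=\bar a(1+a')$ with $\bar a=1+d/2$, so that $|a'|\le d/(2+d)\le1/\sqrt3$. Subtract an affine function from $u$ and let $A=\nabla^2(\zeta u)$. Then $N:=\Pi(aA)$ is the Hessian of a function biharmonic in $B_{1/2}$. Its norms in $L^2$ and in $L^2(|X|^{-s})$ are therefore at most $C\|\nabla^2u\|_{L^2(B_1)}$. The Neumann series for $A+\Pi(a'A)=N/\bar a$ converges in both spaces. This bounds $\int|X|^{-s}|A|^2$ and proves the lemma.
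\end{proof}

Let now $D$ be efficient. Let $\mathcal U$ be the set of the displacements $u_{f,D}$, where $f$ is a measure of total variation at most $1$. For $u\in H^2_*$, let $\hat u$ solve $\fa_D(\hat u,\cdot)=\int_\Omega Q(u,\cdot)$. For a number $\delta>0$ to be chosen and $X\in\overline\Omega$, put
\[
e(X,r):=\sup_{u\in\mathcal U}\big(\|u\|_{B_r(X)}^2+\delta\|\hat u\|_{B_r(X)}^2\big),\qquad \omega(X,r):=\frac{e(X,r)}r+\sqrt r .
\]

\begin{lemma}\label{almost}
There are $C,r_0>0$ such that $P(D)\le P(F)+Cr\,\omega(X,r)$ whenever $X\in\overline\Omega$, $r\le r_0$, $F\subset\Omega$ and $F\triangle D\Subset B_r(X)$.
\end{lemma}

\begin{proof}
We may assume that $F\supset S_W$. Indeed, vertical slicing gives $P(F\cap S_W)\ge P(S_W)$ for small $r_0$, and hence $P(F\cup S_W)\le P(F)$.

Let $B=B_r(X)$ and $v=w_{z,F}-w_{z,D}$. For every $f\in H_*^{-2}$, the equations and \eqref{cont} yield
\[
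|\langle f,v\rangle|=\Big|\int_\Omega(a_D-a_F)Q(u_{f,D},w_{z,F})\Big|\le dK\|u_{f,D}\|_B\|w_{z,D}\|_B .
\]
Since $w_{z,D}/2\in\mathcal U$, this gives $\GG_F^\infty\le\GG_D^\infty+Ce(X,r)$ in case (a) of Definition \ref{forces}. In case (b), take $f=\int_\Omega Q(w_{z,D},\cdot)$, for which $u_{f,D}=\hat w_{z,D}$. Then
\[
\|w_{z,F}\|^2-\|w_{z,D}\|^2=2\langle f,v\rangle+\|v\|^2\le Ce(X,r),
\]
and the same conclusion follows because $\GG_D^\infty>0$.

To restore the area, fix two fields $Y_1,Y_2\in C_c^\infty(\Omega\setminus\overline{S_W};\R^2)$ with disjoint supports and $\int_D\dv Y_i\ne0$. For small $r_0$, the support of one of them misses $B$. For some $|t|\le Cr^2$, the image of $F$ under $\mathrm{id}+tY_i$ belongs to $\D$. This changes the perimeter by at most $Cr^2$ and, by \eqref{diffeo}, the worst gap by at most $Cr^{3/2}$. We conclude by efficiency.
\end{proof}

We shall use Tamanini's theorem \cite{Ta} in the plane. It states that $E$ is an open set of class $C^{1,\alpha/2}$ in $U$ if, for some $\alpha\in]0,1[$, one has $P(E;B_r)\le P(F;B_r)+Cr^{1+\alpha}$ for all small balls $B_r\subset U$ and all $F$ with $F\triangle E\Subset B_r$.

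\begin{proof}[Proof of Theorem \ref{reg}]
\emph{Step 1: decay.} Given $s\in]1,2]$ and $C_1\ge1$, call $(X,r)$ \emph{good} if every $D$-solution $v$ in $B_r(X)$ satisfies
\[
\|v\|_{B_{\theta r}(X)}^2\le C_1\theta^s\|v\|_{B_r(X)}^2 .
\]
The number $\theta<1/20$ is fixed below, and $\delta:=\theta^s$.

Let $u\in\mathcal U$. Project $u$ and $\hat u$, orthogonally for $\fa_D$, onto the closure of the functions of $H^2_*$ supported in $B_r(X)$. These functions satisfy $\sup|v|\le Cr\|v\|$, so the two projections have norms at most $Cr$ and $\|u\|_{B_r(X)}$. The remainders are $D$-solutions in $B_r(X)$. At a good pair we thus obtain
\[
e(X,\theta r)\le C\theta^se(X,r)+Cr^2,\qquad C=C(C_1,\sigma).
\]
Fix $0<\alpha<\min\{s-1,\frac12\}$, and then $\theta$ with $C\theta^{s-1}\le\theta^\alpha$ and $2\sqrt\theta\le\theta^\alpha$. It follows that
\begin{equation}\label{decay}
\omega(X,\theta r)\le\theta^\alpha\omega(X,r)\qquad\text{if $(X,r)$ is good and $r$ is small.}
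\end{equation}

\emph{Step 2: proof of (ii) and (iii).} If $d\le1+\sqrt3$, take $s$ and $C_1$ from Lemma \ref{weight}. All balls contained in $\Omega$ are good, so $\omega(X,r)\le Cr^\alpha$ locally uniformly. Lemma \ref{almost} and Tamanini's theorem give (ii).

Under the assumptions of (iii), every $(X,r)$ with $X\in\overline\Omega$ and $r$ small is good. Suppose first that $W>0$ and $d\le1+\sqrt3$. A small ball either misses the free edges or meets only the stiff material, and Lemma \ref{weight} or Lemma \ref{flat} applies after reflection across a short edge. In the other case, a $D$-solution $v$ in $B_r(X)$ differs from a $\emptyset$-solution by at most $d\|v\|_{B_r(X)}$. Lemma \ref{flat} then gives $\|v\|^2_{B_{\theta r}(X)}\le C(\sigma)(\theta^2+d^2)\|v\|^2_{B_r(X)}$, and we take $s=2$, $C_1=2C(\sigma)$ and $d_0=\theta$.

Thus $\omega(X,r)\le Cr^\alpha$ on $\overline\Omega$. Extend $D$ to $\R^2$ by even reflections across all the edges. This creates no perimeter on the reflection lines. A small ball meets at most four copies of $\Omega$, and Lemma \ref{almost} applies in each of them. Hence the extended set is of class $C^{1,\alpha/2}$. By symmetry, its outer normal at a point of a reflection line is parallel to that line. In particular its boundary contains no corner of $\Omega$, and (iii) follows.

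\emph{Step 3: a regularity criterion for every $d$.} Take $s=2$, and $C_1$ large compared with the constant of Lemma \ref{flat}. We claim that there is $\eps>0$ such that $(X,r)$ is good whenever $B_r(X)\subset\Omega$ and $\omega(X,r)\le\eps$.

Otherwise, rescale a sequence of counterexamples to $B_1$. By Lemma \ref{almost}, a subsequence of the sets converges to a perimeter minimizer in $B_1$, see \cite[Chapter 21]{Ma}. Its boundary consists of disjoint chords. At most one of them meets $B_{1/10}$, since otherwise changing the phase between two consecutive ones would reduce the perimeter. The normalized solutions converge weakly in $H^2$, and locally strongly by the Caccioppoli inequality, because the coefficients converge almost everywhere. Lemma \ref{flat}, applied to the limit in $B_{1/10}$, gives a contradiction.

If $\omega(X,r)\le\eps/2$ with $r$ small, then $\omega(X',r/2)\le\eps$ for all $X'\in B_{r/2}(X)$. We can iterate \eqref{decay} at all these points, so $X$ is regular. Consequently,
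\begin{equation}\label{sing}
e(X,r)\ge\eps r/4\qquad\text{for $X\in\Sigma(D)$ and small $r<\operatorname{dist}(X,\partial\Omega)$.}
\end{equation}

\emph{Step 4: dimension.} The supremum defining $e$ may be attained by different forces in different balls, so we construct a common majorant. Take an extension operator from $\Omega$ to the torus of side $2\pi$ which is bounded in both $W^{2,1}$ and $H^2$. For $k\in\mathbb Z^2$, let $\langle f_k,v\rangle$ be the $k$-th Fourier coefficient of the extension of $v\in H^2_*$. Then $|\langle f_k,v\rangle|\le C(1+|k|)^{-2}\|\nabla^2v\|_{L^1}$. Hence $\langle f_k,v\rangle=\int N_k:\nabla^2v$ with $\|N_k\|_{L^\infty}\le C(1+|k|)^{-2}$.

Recall the interior Meyers estimate \cite{Me,GM}: for some $q=q(K,\sigma)>2$, a solution of $\dv\dv(a_D\CC\nabla^2u-N)=0$ satisfies
\[
\|\nabla^2u\|_{L^q(U)}\le C\big(\|\nabla^2u\|_{L^2(U')}+\|N\|_{L^q(U')}\big),\qquad U\Subset U'\subset\Omega .
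\]
We may take $q<4$. Applying this to $u_k=u_{f_k,D}$ and then to $\hat u_k$, we find that
\[
h_r:=\sum_{|k|\le1/r}\big(|\nabla^2u_k|+|\nabla^2\hat u_k|\big)\qquad\text{satisfies}\qquad\|h_r\|_{L^q(U)}\le C|\log r| .
\]
A measure of total variation at most $1$ acts as $\sum c_kf_k$ with $|c_k|\le1$. By the Cauchy--Schwarz inequality, the part with $|k|>1/r$ has norm at most $Cr$ in $H^{-2}_*$. Therefore $e(X,r)\le C\int_{B_r(X)}h_r^2+Cr^2$.

By \eqref{sing} and H\"older's inequality, $\int_{B_r(X)}h_r^q\ge cr^{2-q/2}$ for $X\in\Sigma(D)$. So $U$ contains at most $C|\log r|^qr^{q/2-2}$ disjoint balls of radius $r$ centered on $\Sigma(D)$. The dimension of $\Sigma(D)$ is thus at most $2-q/2<1$.
\end{proof}

\section{Proof of Theorem \ref{wild}}\label{s6}

The tools of this section serve for both examples, so let $D$ be $D_0$ or $D_1$. An \emph{arc} is one of the four open half-axes in $\Omega$ in the first case, and one of the circles in the second. Near an arc, let $t$ be the arclength, $n$ the signed distance and $k=\Delta n$. If $v\in H^2$ is smooth up to the arc from each side and $M=a_D\CC\nabla^2v$, the bending moment and the shear force are
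\[
m=M_{nn},\qquad s=\partial_nM_{nn}+k(M_{nn}-M_{tt})+2\partial_tM_{nt}.
\]
Integrating $\fa_D(v,\varphi)$ by parts produces line integrals of $\jump{m}\varphi_n$ and $\jump{s}\varphi$, where $\jump{\cdot}$ denotes the jump across the arc. For a $D$-solution these jumps vanish. Such a solution is analytic up to the arc from each side, since it solves an elliptic transmission problem with analytic data \cite{MN}. We say that it \emph{loads} the arc if $m$ and $s$ do not both vanish identically there.

\begin{lemma}\label{trace}
Let $P(F)<\infty$. Suppose that, near an arc, $w$ is both a $D$-solution and an $F$-solution, and that it loads the arc. Then $\chi_F$ and $\chi_D$ have the same traces on both sides of the arc.
\end{lemma}

\begin{proof}
The $BV$ function $c=a_F/a_D$ has traces $c^\pm$, and $\int cM:\nabla^2\varphi=0$ for test functions $\varphi$. It suffices to show that $c^+=c^-$, since the ratio of the traces of $a_F$ is then $K$ or $1/K$ and determines both of them.

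If $m\not\equiv0$, take $\varphi=\eps\,\eta(t)\xi(n/\eps)$ with $\eta,\xi\in C_c^\infty$ and $\xi'(0)=1$. As $\eps\to0$ we get $\jump{c}\,m=0$. By analyticity, $m\ne0$ almost everywhere.

If $m\equiv0$, take $\varphi=\eta(t)\xi(n/\eps)$ with $\xi(0)=1$. In the limit,
\[
\jump{c(\partial_nM_{nn}-kM_{tt})}+2\partial_t\jump{cM_{nt}}=0
\]
in distributions, so $\jump{cM_{nt}}$ is locally Lipschitz. On each of the finitely many sets where $(c^+,c^-)$ is constant it agrees with a smooth function. Its derivative is therefore $\jump{c\,\partial_tM_{nt}}$ almost everywhere. Thus $\jump{c}\,s=0$, and $s\ne0$ almost everywhere.
\end{proof}

Let $Z:=\{v\in H^2_*:[v]\equiv0\}$. Let $Z_\infty$ be the set of those $v\in Z$ for which $f_v:=\fa_D(v,\cdot)$ is a function in $L^\infty(\Omega)$. For $v\in Z_\infty$,
\begin{equation}\label{silent}
\GG_{f_v,D}\equiv0,\qquad \GG_{f_v,F}(z)=\fa_D(v,w_{z,F})=\int_\Omega(a_D-a_F)Q(v,w_{z,F}).
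\end{equation}
Elements of $Z_\infty$ are produced by adding, on one side of an arc, a \emph{corrector}
\begin{equation}\label{corr}
\big(c_2(t)n^2+c_3(t)n^3\big)\xi(n/\eps),\qquad \xi\in C_c^\infty(\R),\quad\xi=1\text{ near }0 .
\end{equation}
One chooses $c_2$ to cancel $\jump m$, and then $c_3$ to cancel $\jump s$. The $H^2$ norm of \eqref{corr} is $O(\sqrt\eps)$. The same corrector cancels $m$ and $s$ on a free edge without changing the trace.

\begin{proof}[Proof of Theorem \ref{wild}]
Take $D=D_1$ and $\F=\{f_v:v\in Z_\infty,\ \|f_v\|_{L^\infty}\le1\}$, so that $\GG_{D_1}^\infty=0$. Let $\GG_F^\infty=0$ and $P(F)\le P(D_1)$, and put $w=w_{0,F}\ne0$. By \eqref{corr}, every function in $C_c^\infty(\Omega\setminus\{0\})$ is a limit of elements of $Z_\infty$. By \eqref{silent}, $w$ is then a $D_1$-solution in $\Omega\setminus\{0\}$.

Suppose that $w$ does not load one of the circles. Integration by parts shows that $w$ is affine inside it. The transmission conditions and analytic continuation make $w$ equal to the same affine function outside the discs, and then in all the other discs. This forces $w=0$, a contradiction. Hence Lemma \ref{trace} applies to every circle. The circles use up all the perimeter allowed to $F$, so $F=D_1$.
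\end{proof}

\section{Proof of Theorem \ref{hinge}}\label{s7}

In this section $K$ is large, $a_0:=a_{D_0}$, $\fa_0:=\fa_{D_0}$ and $R_0:=\ell/4$. The constants $C,c$ and the exponent $\gamma>0$ depend only on $\sigma$ and $\ell$, and $\gamma$ will be decreased finitely many times. The constants $C_K,c_K$ may also depend on $K$ and on the choices made once $K$ is fixed.

We first describe $w=w_{z,D_0}$ near the hinge. For $R\le R_0$, let $A_R:=B_R\setminus\overline{B_{R/4}}$ and
\[
E(R):=\int_{B_R}a_0Q(w),\qquad \widetilde E(R):=\int_{B_R}\frac{|X|}R\,a_0Q(w),\qquad \mathcal A(R):=\int_{A_R}a_0Q(w).
\]
Note that $\mathcal A(R)\le4\widetilde E(R)$. Write $\sg$ for the symmetric gradient and $M=a_0\CC\nabla^2w$. We use two pairs $(H,\psi)$:
\begin{itemize}
\item the \emph{primal} pair, $H=D_0$ and $\psi=\nabla w$;
\item the \emph{dual} pair, $H=\Omega\setminus D_0$ and $\psi\in H^1(B_{R_0};\R^2)$ with $M=\sqrt K\cof\sg\psi$.
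\end{itemize}
The second field exists because $\dv\dv M=0$ is Saint-Venant's compatibility condition for $\cof M$. For both pairs, $a_H|\sg\psi|^2$ is comparable to $a_0Q(w)$.

Let $H^\pm$ be the two quadrants of $H$, and $a^\pm:=1+d\chi_{H^\pm}$. Let $\rho^\pm$ be the infinitesimal rigid motion with the same mean and the same mean rotation as $\psi$ on $A_R\cap H^\pm$. Write $\rho^+-\rho^-=j_R+\varpi_RX^\perp$. Korn's inequality on the sector and on the annulus gives
\begin{equation}\label{korn}
\int_{A_R}a^\pm|\psi-\rho^\pm|^2\le CR^2\mathcal A(R).
\end{equation}
Since $A_R$ and $A_{R/2}$ overlap, it follows that
\begin{equation}\label{jj}
|j_R|^2+R^2\varpi_R^2\le C\mathcal A(R),\qquad |j_R-j_{R/2}|^2\le\frac CK\big(\mathcal A(R)+\mathcal A(R/2)\big).
\end{equation}
In particular $j_R\to0$ as $R\to0$. Summing the differences of $|j|^2$ over dyadic radii, we get
\begin{equation}\label{hardy}
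\sqrt K\,|j_R|^2\le CE(R).
\end{equation}

For the primal pair the $\rho^\pm$ are constant vectors, and we put $l^\pm=w(0)+\rho^\pm\cdot X$. By the embedding $W^{2,1}\subset C^0$, we have $\sup|w-l^\pm|\le C\|\nabla^2w\|_{L^1}$ both on $B_R$ and on $B_R\cap H^\pm$. Since $1/|X|$ is integrable, the Cauchy--Schwarz inequality yields
\begin{equation}\label{poinc}
\int_{A_R}a^\pm|w-l^\pm|^2\le CR^4\widetilde E(R).
\end{equation}
Finally, let $V$ be the closed double cone of half-aperture $\pi/6$ around the bisector of the two quadrants not in $H$. Fix a smooth $0$-homogeneous function $\vartheta$ equal to $1$ on the component of $\R^2\setminus V$ containing $H^+$, and to $0$ on the other component.

\begin{lemma}\label{dich}
For large $K$ and every $z$, one of the following holds:

(a) $E(R)\le CR^\gamma$ for all $R\le R_0$;

(b) for some $R_1>0$ one has $0<E(R)\le C(R/r)^\beta E(r)$ whenever $r\le R\le R_1$, where $\beta=CK^{-1/4}$.
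\end{lemma}

\begin{proof}
Use the primal pair, let $\alpha=K^{-1/2}$, and compare $w$ with
\[
w+\zeta_R\big(l^-+\vartheta\,(j_R\cdot X)(|X|/R)^\alpha-w\big).
\]
We have $l^-+\vartheta\,j_R\cdot X=\vartheta l^++(1-\vartheta)l^-$. By \eqref{korn} and \eqref{poinc}, the energy of the competitor in $B_R\setminus B_{R/2}$ is at most $C\widetilde E(R)+CK\alpha^2|j_R|^2$. In $B_{R/2}$ its Hessian is bounded by $C|j_R||X|^{\alpha-1}R^{-\alpha}$, with an additional factor $\alpha$ on $D_0$. By minimality,
\[
E(R)\le C\widetilde E(R)+C\sqrt K|j_R|^2 .
\]
Now $\widetilde E(R)\le E(R)-E(\theta R)+\theta E(R)$. Fix a small dyadic $\theta$, and let $E_n$ and $J_n$ be the values of $E(R)$ and $\sqrt K|j_R|^2$ at $R=\theta^nR_0$. Together with \eqref{jj} and \eqref{hardy}, we obtain
\[
E_{n+1}\le(1-c)E_n+J_n,\qquad J_n\le CE_n,\qquad \big|\sqrt{J_{n+1}}-\sqrt{J_n}\big|\le CK^{-1/4}\sqrt{E_n}.
\]
If $J_n\le cE_n/2$ for all $n$, then (a) holds, because $E_0\le C$. If instead $E_n<2J_n/c$ for some $n$, then $J_{n+1}\ge(1-CK^{-1/4})J_n$. For large $K$ this gives $E_{n+1}<(2/c-1)J_n<2J_{n+1}/c$. The inequality thus persists at all later steps, and (b) follows.
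\end{proof}

We take $K$ so large that $\beta<\gamma$. The next lemma shows that the gap detects the hinge.

\begin{lemma}\label{detect}
For large $K$ there is $z$ such that $w=w_{z,D_0}$ satisfies (b). This function loads at least one vertical and one horizontal half-axis. Moreover, for every fixed $r>0$,
\begin{equation}\label{far}
\|w\|_Y\le C_K|Y|^\gamma\qquad\text{for all measurable }Y\subset\Omega\setminus B_r .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Existence of $z$.} Suppose that (a) holds for all $z$ along a sequence $K\to\infty$. Choose a function $\Phi$, locally $C^{1,1}$ in $\overline\Omega\setminus\{0\}$, which vanishes on the short edges and equals $\frac\pi2-|x|$ on $D_0$. We also require that, in each soft quadrant of $B_{R_0}$, it is biharmonic and of the form $\frac\pi2+rU(\phi)$ in polar coordinates. This is possible because the clamped problem for $(\partial_\phi^2+1)^2U=0$ is uniquely solvable.

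We have $|\nabla^2\Phi|\le C/|X|$. By (a), $\int_{B_R}|\nabla^2w|/|X|\le CR^{\gamma/2}$. Testing with $\Phi-\zeta_R(\Phi-\frac\pi2)$ and letting $R\to0$, we find
\begin{equation}\label{mech}
\int_{\Omega\setminus D_0}Q(w,\Phi)=[\Phi](z).
\end{equation}
Fix $z$ and let $\bar w$ be a weak limit point of $w$ as $K\to\infty$. It is affine on each stiff quadrant. The two affine functions coincide because $\bar w\in H^2$, and they vanish because of the boundary conditions. Thus $\bar w$ lies in $Z_0:=\{v\in H^2_*:v=0\text{ on }D_0\}$, and $\int Q(\bar w,v)=[v](z)$ for $v\in Z_0$. The uniform bound near the origin allows us to pass to the limit in \eqref{mech}.

If $v\in Z_0$ and $|\nabla^2v|/|X|\in L^1$, then $\int Q(\zeta_{R_0}v,\Phi)=0$. Indeed, $(\zeta_{R_0}-\zeta_R)v$ is clamped on the boundary of two sectors where $\Phi$ is biharmonic, and we may let $R\to0$. On such $v$, the map $v\mapsto\int Q(v,\Phi)$ therefore agrees with a bounded functional on $Z_0$. Let $v_0\in Z_0$ represent that functional; it does not depend on $z$. Then $[\Phi](z)=\int Q(\bar w,v_0)=[v_0](z)$ for all $z$.

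Hence $\Phi-v_0$ has zero gap. For each $x\ne0$, one of the points $(x,\pm\ell)$ lies in $\overline{D_0}$. So the trace of $\Phi-v_0$ on the upper edge is $\frac\pi2-|x|$. This is impossible for a function that is $H^2$ near $(0,\ell)$, since $\operatorname{sign}x\notin H^{1/2}$.

\emph{Loaded half-axes.} If $w$ loads neither vertical half-axis, then $\int_{\{\pm x>0\}}a_0Q(w,\varphi)=0$ for $\varphi\in C_c^\infty(B_{R_0}\setminus\{0\})$. These functions are dense in $\{\varphi\in H_0^2(B_{R_0}):\varphi(0)=0\}$. Taking $\varphi=\zeta_R(w-l^\pm)$ and using \eqref{korn} and \eqref{poinc}, we get $E(R)\le C\widetilde E(R)$. As in Lemma \ref{dich}, this implies (a), which contradicts (b) since $\beta<\gamma$. The horizontal case is the same.

\emph{Proof of \eqref{far}.} Consider a small half-disc of radius $R$ centered at one of the points $(0,\pm\ell)$, $(z,\pm\ell)$. There $a_0$ is constant, or it is constant on each of two quarters. Test the equation with a cutoff of $w-l$, where $l$ is the affine function fitted to $w$ on the stiffer part of the half-annulus. With balls centered at that point, we get
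\[
\int_{B_{R/2}\cap\Omega}a_0Q(w)\le C\int_{(B_R\setminus B_{R/2})\cap\Omega}a_0Q(w)+C_KR .
\]
The constant $C$ is independent of $K$, so filling the hole bounds the energy in $B_R$ by $C_KR^\gamma$. At distance $R$ from these four points and outside $B_r$, Lemma \ref{flat} gives $|\nabla^2w|\le C_K/R$. Hence $\|w\|_Y^2\le C_K(R^\gamma+|Y|R^{-2})$, and we choose $R=|Y|^{1/4}$.
\end{proof}

From now on $z$ and $w$ are those of Lemma \ref{detect}, and $Z_\infty$ refers to $D=D_0$.

\begin{lemma}\label{unique}
If $P(F)\le P_0$ and $\GG_{f_v,F}\equiv0$ for all $v\in Z_\infty$, then $F=D_0$.
\end{lemma}

\begin{proof}
We claim that $Z_\infty$ is dense in $Z$. The finite sums $v=\sum Y_n(y)\sin(n(x+\frac\pi2))$, with $Y_n$ smooth and $Y_n(\ell)=Y_n(-\ell)$, are dense in $Z$. Using $\zeta_\eps$, replace $v$ by its first order Taylor polynomial near $0$ and near $(0,\pm\ell)$. This preserves the zero gap and changes $v$ by $O(\eps)$ in $H^2$. Then add thin correctors \eqref{corr} along the half-axes and the free edges. Oddness across the short edges is preserved, so no boundary terms remain. The claim follows.

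Let $Z_F^\perp$ and $Z^\perp_{D_0}$ be the orthogonal complements of $Z$ for $\fa_F$ and $\fa_0$. The first is the closed span of the functions $w_{t,F}$. By \eqref{silent} and the claim, $Z_F^\perp\subset Z^\perp_{D_0}$. Both spaces are complements of $Z$, so they coincide. Hence $w$ and $w_{-z,D_0}(X)=-w(-X)$ are $F$-solutions in $\Omega$. Together they load all four half-axes. Lemma \ref{trace} and $P(F)\le P_0$ give $F=D_0$.
\end{proof}

Next we describe the competitors close to $D_0$. Call $F$ \emph{smooth} if its interface is a finite union of disjoint smooth curves, closed or with endpoints on $\partial\Omega$. For $b\in\R^2$ and $h>0$, let
\begin{gather*}
D^b:=\Omega\cap\{(x-b_1)(y-b_2)>0\},\\
Y_h:=\big\{\min(|x|,|y|)\le C\big(h+\sqrt{h\max(|x|,|y|)}\big)\big\}.
\end{gather*}

\begin{lemma}\label{geom}
Let $F$ be smooth, with $|F\triangle D_0|\le\eta$ and $\delta:=(P(F)-P_0)_+\le\eta$. If $\eta$ is small, there are $b\in\R^2$ and $h>0$, tending to $0$ with $\eta$, such that $P_0-P(F)\le2h$ and
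\begin{equation}\label{N1}
F\triangle D^b\subset(b+Y_h)\cup I\qquad\text{with }|I|\le Ch^2 .
\end{equation}
If $\delta\le ch$, then $F$ also has a \emph{neck}, in the following sense. For $(H,F_H)=(D_0,F)$ or for $(H,F_H)=(\Omega\setminus D_0,\Omega\setminus F)$, there are
\begin{itemize}
\item unit vectors $\nu_1,\nu_2$ within $\pi/12$ of the bisector of $H^+$, with $|\nu_1\wedge\nu_2|\ge c$,
\item sets $T_1,T_2\subset[-Ch,Ch]$ with $|T_i|\ge ch$,
\end{itemize}
such that the lines $\{(X-b)\cdot\nu_i=t\}$, $t\in T_i$, do not meet $F_H\cap B_{R_0}(b)$.
\end{lemma}

\begin{proof}
\emph{Two long curves.} Fix a small $\tau>0$. As $\eta\to0$, the perimeter measure of $F$ converges to that of $D_0$, together with its mass. We can thus find $\tau'\in]\tau,2\tau[$ such that the four components of $\{\min(|x|,|y|)=\tau'\}$ miss the interface and lie in the same phases as for $D_0$. They bound four corridors around the half-axes. Almost every cross-section of a corridor meets the interface an odd number of times. Among the cross-sections at distance between $2\tau$ and $3\tau$ from the origin, the mean of this number tends to $1$. So each corridor has one that is crossed exactly once.

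The four crossing points are joined in the central region by two disjoint curves, hence in adjacent pairs. Outwards, each curve follows its corridor up to an edge of $\Omega$. Reflecting and exchanging the phases if necessary, we obtain a curve $\Gamma_1$ from the left edge to the upper edge and a curve $\Gamma_2$ from the lower edge to the right edge. The remaining curves have total length $L'\le12\tau+\eta$.

\emph{Proof of \eqref{N1}.} Let $s_t(X)=(1+t)x-(1-t)y$. Let $p$ maximize $s_0$ on $\Gamma_1$, and let $q$ minimize $s_0$ on $\Gamma_2$. Then $|p|,|q|\le C\tau$. Put
\[
b=p,\qquad h=|q-p|+\delta,\qquad h_0=s_0(q-p),\qquad h_1=h_0+\delta\le2h .
\]
The points $p$ and $q$ divide $\Gamma_1$ and $\Gamma_2$ into four branches. Call \emph{excess} of a branch its length minus the distance from its starting point to the edge that it reaches. These four distances add up to $P_0-h_0$. If $\mathcal X\ge0$ is the total excess, then
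\[
P(F)=P_0-h_0+\mathcal X+L' .
\]
Hence $P_0-P(F)\le2h$ and $\mathcal X+L'\le h_1$. A branch from $p$ to the edge with outer normal $\mathbf e$ therefore lies in the parabolic region
\begin{equation}\label{parab}
|X-p|-(X-p)\cdot\mathbf e\le h_1,
\end{equation}
and likewise for $q$. It follows that $\Gamma_1\cup\Gamma_2\subset b+Y_h$. The region between $\Gamma_1$ and $\Gamma_2$ thus agrees with $D^b$ on the four components of $\Omega\setminus(b+Y_h)$. It differs from $F$ only in the small regions cut off by the remaining curves, whose total area is at most $C(L')^2$. This proves \eqref{N1}.

\emph{The neck.} For both branches of $\Gamma_1$ we have $s_{\pm1/2}(\mathbf e)<0$. By \eqref{parab}, $s_{\pm1/2}(X-p)\le Ch_1$ on $\Gamma_1$. Since also $s_0(X-p)\le0$ there, convex combination gives $s_t(X-p)\le C|t|h_1$ for $|t|\le\frac12$. Similarly, $s_t(X-q)\ge-C|t|h_1$ on $\Gamma_2$. With $m=(q-p)\cdot(1,1)$, the sets $s_t(\Gamma_1)$ and $s_t(\Gamma_2)$ are separated by at least $h_0+tm-C|t|h_1$.

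A closed curve covers its projection twice. So the image of all closed curves under $s_t$ has measure at most $\frac12|\nabla s_t|h_1=\sqrt{(1+t^2)/2}\,h_1$. Fix a small $t_0$, and take the two values $t$ with $|t|\in\{t_0,2t_0\}$ and with the sign of $m$ (positive if $m=0$). The levels of $s_t$ that separate $\Gamma_1$ from $\Gamma_2$ and miss all closed curves have measure at least
\[
h_1/5+t_0|m|-\delta .
\]
Since $h\le h_1+|m|+2\delta$, this is at least $ch$ when $\delta/h$ is small. The short curves ending on $\partial\Omega$ stay away from $B_{R_0}(b)$. In that ball, the corresponding lines are therefore contained in $F$. This is a neck with $H=\Omega\setminus D_0$.
\end{proof}

The central estimate concerns the compliance $\J(F):=[w_{z,F}](z)$. We use its two variational characterizations,
\begin{equation}\label{var}
\J(F)=\max_{v\in H^2_*}\big(2[v](z)-\fa_F(v,v)\big)=\min_{M'}\int_\Omega a_F^{-1}\,\CC^{-1}M':M',
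\end{equation}
where $M'$ ranges over the symmetric $L^2$ fields with $\int M':\nabla^2v=[v](z)$ for all $v\in H^2_*$.

\begin{lemma}\label{energy}
Let $K$ be large and let $h$ be small, depending on $K$. Assume that $|F\triangle D_0|\le C\sqrt h$, that \eqref{N1} holds in $B_{R_0}$ with $b=0$, and that $F$ has a neck with $b=0$. Then
\[
|\J(F)-\J(D_0)|\ge c_Kh^\beta .
\]
\end{lemma}

\begin{proof}
\emph{Choice of a radius.} Let $N$ be a large integer, independent of $K$. The sum of $\widetilde E(R)$ over the dyadic radii $R\in[K^Nh,K^{N+1}h]$ is at most $2E(K^{N+1}h)$. By (b) and $K^\beta\le C$, one of these radii satisfies
\begin{equation}\label{pig}
\widetilde E(R)\le CE(R)/\log K .
\end{equation}
For $R\le R'\le R_1/2$, Lemma \ref{flat}, (b) and \eqref{N1} give
\[
\sup_{A_{R'}}|\nabla^2w|^2\le CK^C\Big(\frac{R'}R\Big)^\beta\frac{E(R)}{R'^2},\qquad |(F\triangle D_0)\cap B_{R'}|\le CR'^2\Big(\frac h{R'}\Big)^{1/2}.
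\]
We sum over dyadic $R'$ and use \eqref{far} away from the origin. Since $E(R)\ge c_Kh^\beta$ and $\beta<\gamma$, for large $N$ and small $h$ we obtain
\begin{equation}\label{out}
K^2\|w\|^2_{(F\triangle D_0)\setminus B_R}\le CK^{C-N/2}E(R)+C_Kh^\gamma\le E(R)/4 .
\end{equation}

\emph{A cheap deformation of the neck.} Take the pair $(H,\psi)$ whose set $H$ is that of the neck. Write $j=j_R=\lambda_1\nu_1+\lambda_2\nu_2$, so that $|\lambda_i|\le C|j|$. Let $g_i$ vanish near $-\infty$ and satisfy $g_i''=\chi_{T_i}/|T_i|$. Put $k(X)=\sum\lambda_ig_i(X\cdot\nu_i)$. Then $\nabla^2k=0$ on $F_H\cap B_{R_0}$. Outside $V\cup B_{Ch}$ we have $k=\vartheta\,(j\cdot X-\tau)$, for a constant $\tau$ with $|\tau|\le Ch|j|$. Set
\[
r=K^{1/3}h,\qquad \phi=\zeta_rk+(1-\zeta_r)\,\vartheta\,(j\cdot X-\tau).
\]
The field $\nabla^2\phi-\zeta_r\nabla^2k$ is bounded by $C|j|/|X|$ and supported in $V\setminus B_{r/2}$. By \eqref{N1}, $|F_H\cap V\cap B_{R_0}|\le Ch^2$. Therefore
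\begin{equation}\label{cheap}
\int_{B_R}a_{F_H}|\nabla^2\phi|^2\le C|j|^2\Big(\frac rh+\log\frac Rr+\frac{Kh^2}{r^2}\Big)\le CK^{1/3}|j|^2 .
\end{equation}

\emph{Gluing.} In the primal case, put $\hat w=w+\zeta_R(l^-+\phi-w)$ and $\hat\psi=\nabla\hat w$. In the dual case, put
\[
\hat\psi=\psi+\zeta_R\big(\rho^-+\nabla\phi+\varpi_R\,\vartheta X^\perp-\psi\big).
\]
The field $\sg(\vartheta X^\perp)$ is bounded and supported in $V$. By \eqref{jj}, it contributes at most $C\varpi_R^2(R^2+Kh^2)\le C\widetilde E(R)$ to the energy.

On $B_R\setminus B_{R/2}$ we have $\phi=\vartheta\,(j\cdot X-\tau)$. By \eqref{korn} and \eqref{poinc}, the integral of $a_H|\sg\hat\psi|^2$ over this annulus is at most $C\widetilde E(R)+C|j|^2$; here we used $K\tau^2/R^2\le C|j|^2$. The pointwise bound on $\nabla^2w$, together with Korn's inequality in $L^4$, also gives $|\sg\hat\psi|^2\le CK^CE(R)/R^2$ there. So replacing $a_H$ by $a_{F_H}$ on the annulus costs at most $CK^{C-N/2}E(R)$. By \eqref{hardy}, \eqref{pig} and \eqref{cheap}, we conclude that
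\begin{equation}\label{in}
\int_{B_R}a_{F_H}|\sg\hat\psi|^2\le C\Big(\frac1{\log K}+K^{-1/6}+K^{C-N/2}\Big)E(R).
\end{equation}

\emph{Comparison.} In the primal case, use $\hat w$ in the maximum in \eqref{var}. For large $K$, \eqref{in} shows that its energy in $B_R$ is at most $E(R)/4$. With \eqref{out}, this gives $\J(F)\ge\J(D_0)+E(R)/2$.

In the dual case, take $M'=\sqrt K\cof\sg\hat\psi$ in $B_R$ and $M'=M$ elsewhere. This field is admissible because $\hat\psi-\psi\in H^1_0(B_R)$. Since $K/a_F=a_{F_H}$, the same two estimates give $\J(F)\le\J(D_0)-E(R)/2$. In both cases the lemma follows from $E(R)\ge c_Kh^\beta$.
\end{proof}

It remains to observe this change of compliance through bounded forces.

\begin{lemma}\label{local}
For large $K$ there are $\eta>0$ and five forces $f_v$, $v\in Z_\infty$, with the following property. Let $G$ be the worst gap that they produce on $F$. If $|F\triangle D_0|<\eta$ and $P(F)\le P_0$, then
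\[
P_0-P(F)\le2G,\qquad |F\triangle D_0|\le C_KG^\gamma .
\]
\end{lemma}

\begin{proof}
Let first $F$ be smooth, with $\delta,b,h$ as in Lemma \ref{geom}, and write $w_F=w_{z,F}$. By \eqref{N1}, $|F\triangle D^b|\le C\sqrt h$.

\emph{Position of the hinge.} The function $w$ loads a vertical half-axis, across which $a_0$ jumps. So $w$ is not biharmonic across it. Choose a smooth $\Psi$, supported in a small disc centered on that half-axis, with $\int w\,\Delta^2\Psi\ne0$. For $n=2,3$, the function $v=x^n\Psi/a_0$ belongs to $Z_\infty$, and $f_v=\Delta^2(x^n\Psi)$. These are our first two forces.

The function $\Xi=(x-b_1)^2(2x+b_1)\Psi$ vanishes to second order on $\{x=b_1\}$. Hence $v=\Xi/a_{D^b}$ belongs to $Z$, has bounded Hessian, and
\[
\Big|\int w_F\,\Delta^2\Xi\Big|=\big|\fa_{D^b}(v,w_F)-\fa_F(v,w_F)\big|\le C_Kh^{1/4}.
\]
Now $b_1^3\Psi=x^2(3b_1-2x)\Psi+\Xi$, and $w_F\to w$ as $\eta\to0$. It follows that $|b_1|^3\le C_K(G+h^{1/4})$. Two more forces, placed on a horizontal half-axis, control $b_2$ in the same way. Thus
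\begin{equation}\label{pin}
|b|+|F\triangle D_0|\le C_K(G+h)^\gamma .
\end{equation}

\emph{Size of the neck.} Adding correctors \eqref{corr} to $\zeta_{R_0}w$, we obtain $v_*\in Z_\infty$ which equals $w$ near the origin and has bounded Hessian elsewhere. The fifth force is $f_{v_*}$. By \eqref{silent},
\[
\J(F)-\J(D_0)=\int_\Omega(a_0-a_F)Q(w,w_F)=\GG_{f_{v_*},F}(z)+\int_\Omega(a_0-a_F)Q(w-v_*,w_F).
\]
By \eqref{far} and \eqref{pin}, the absolute value of this quantity is at most $C_K(G+h)^\gamma$.

Suppose that $\delta\le ch$, so that $F$ has a neck. Take $\xi\in C_c^\infty(]-\ell,\ell[)$ equal to $1$ on $[-2R_0,2R_0]$, and let $\Theta(x,y)=(x-b_1\xi(x),y-b_2\xi(y))$. This map sends $D^b$ to $D_0$ and is a translation on $B_{R_0}(b)$. Hence Lemma \ref{energy} applies to $\Theta(F)$. By \eqref{diffeo} and \eqref{pin},
\[
c_Kh^\beta\le C_K(G+h)^\gamma .
\]
The exponent $\gamma$ does not depend on $K$, so $\beta<\gamma$ for large $K$. Since $h$ is small, this forces $h\le G$.

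In all cases, then, $h\le G+C\delta$. If $P(F)<P_0$, we have $\delta=0$ and $P_0-P(F)\le2h\le2G$. Moreover, \eqref{pin} gives $|F\triangle D_0|\le C_K(G+\delta)^\gamma$. A general $F$ is an $L^1$ limit of smooth sets with converging perimeters, and we pass to the limit by \eqref{cont}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hinge}]
The family $\mathcal K=\{F:P(F)\le P_0,\ |F\triangle D_0|\ge\eta\}$ is compact in $L^1$. By Lemma \ref{unique}, on each $F\in\mathcal K$ some force $f_v$ produces a nonzero gap. By continuity, finitely many such forces produce a worst gap at least $\mu>0$ on every $F\in\mathcal K$. Let $\F$ consist of these forces and of the five in Lemma \ref{local}, and put $\lambda_0=\min\{\frac12,\mu/P_0\}$.

By \eqref{silent}, the cost of $D_0$ is $\lambda P_0$. Let $\lambda<\lambda_0$ and suppose that $\GG_F^\infty+\lambda P(F)\le\lambda P_0$. Then $P(F)\le P_0$ and $\GG_F^\infty<\mu$, so $F\notin\mathcal K$. Lemma \ref{local} gives
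\[
\GG_F^\infty\le\lambda\big(P_0-P(F)\big)\le2\lambda\,\GG_F^\infty .
\]
Hence $\GG_F^\infty=0$, and the second estimate of that lemma gives $F=D_0$.
\end{proof}

\section{Conclusions, Perspectives and Open Problems}\label{s8}

When the length of the interface has a positive price, the free edges are stiffened and the contrast is moderate, no further geometric restriction is needed: every optimal reinforcement is a Lipschitz truss, for each admissible class of forces. A perimeter bound alone does not guarantee this. For very stiff reinforcements, even a positive price allows two stiff parts to be joined at a single point.

Three questions remain open. First, the forces in Theorems \ref{wild} and \ref{hinge} are adapted to the design. For the unit spheres of $L^p(\Omega)$ and of $H^{-2}_*$, we do not know whether every solution of \eqref{con} is efficient, nor whether singular points occur for large $d$.

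Second, consider the infimum of the values of $d$ for which some efficient reinforcement has a singular point. For $W=0$ it lies between $1+\sqrt3$ and $d_1$, and it would be useful to determine it. An explicit value of $d_0$ in Theorem \ref{reg}(iii) requires a version of Lemma \ref{weight} on a half-plane with a free edge.

Third, the hinge of Theorem \ref{hinge} is optimal for a whole interval of prices, but its gap is zero. We do not know whether hinges can occur for a set of tolerances of positive measure.

\end{document}
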